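# On the Worst-Case Convergence Rate of Branch-and-Bound for Weber Problems with Concave Power Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Edahl showed that a second-order lower-bounding function leaves a bounded number of active cells near a nondegenerate smooth optimum, and he analyzed such a function for location problems. Its worst case is examined here for the Weber problem with costs $d^c$, $0<c<1$, with any number of sinks of total weight one in a fixed cube. Every method that bounds the terms separately by convex functions needs $\Omega(\varepsilon^{-1/(1+c)})$ convex regions to certify accuracy $\varepsilon$ on some instance with $\lceil1/\varepsilon\rceil$ sinks. Edahl's function, with the lowest-bound selection rule, needs $O(\varepsilon^{-(1-c/2)})$ cells in every fixed dimension. For $c$ above an absolute constant $c_0<1$ it needs $O(\varepsilon^{-1/(1+c)})$ cells, and so is optimal among such methods up to a constant factor.

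## 1. Introduction

The Weber problem with concave power costs is

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{j=1}^J w_j|x-z_j|^c=\int|x-z|^c\,d\mu(z),$$

where $0<c<1$, the norm is Euclidean, the sinks $z_j$ lie in $S=[-1,1]^n$, and the weights $w_j>0$ sum to one. The measure $\mu$ places mass $w_j$ at $z_j$. Projection onto $S$ increases no distance to a sink, so the optimal value $f^*$ is attained in $S$. Every sink is a local minimum, which is why global methods are used.

Hansen et al. [5] applied branch-and-bound to such problems, bounding each term by a constant on each cell. Edahl [4] used a sub-function $a+bd^2$ for each term instead. He proved that bounds with second-order error leave a bounded number of active cells near an optimum with positive definite Hessian. In applying this to location problems, he assumed that no sink is optimal or lies in an active cell.

The accumulation of active cells is now called the cluster problem (see Du and Kearfott [3], Wechsung et al. [15], and Kannan and Barton [7]). Those analyses depend on the growth of the objective near its optimum. Without growth assumptions, the estimate of Schöbel and Scholz [12] gives $O(\varepsilon^{-n/p})$ iterations for bounds of order $p$. This would be $O(\varepsilon^{-n/2})$ here if the error were uniformly of second order, which it is not near the sinks.

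We ask how far Edahl's conclusion extends, and how much a better sub-function could gain. Let $N(\varepsilon)$ be the largest number of cells generated, over all instances and all $J$, when his lower-bounding function is used in the algorithm of Section 2.3. We prove that for $0<\varepsilon<1$,

$$\kappa\,\varepsilon^{-1/(1+c)}\le N(\varepsilon)\le C\,\varepsilon^{-(1-c/2)},$$

with positive constants depending only on $n$ and $c$. Neither exponent depends on $n$, and they differ by less than $0.086$. The lower bound holds even for convex envelopes of the terms over arbitrary convex regions. For $c_0<c<1$ it gives the exact order of $N(\varepsilon)$. We do not compute $c_0$, and the exact order for smaller $c$ remains open.

The algorithm is described in Section 2, and the upper bounds are proved in Section 3. Section 4 gives the lower bound. It also finds the best possible exponent for a fixed instance in which no sink is optimal. Supporting lemmas are in the Appendix.

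## 2. Branch-and-Bound Algorithm

Below, $B(x,r)$ is a closed ball. Unless stated otherwise, $C$ and $\kappa$ are positive constants that depend only on $n$ and $c$ and may change from line to line.

### 2.1. Partitioning and Branching

**Definition 1:** A *cell* is $S$, or a closed cube obtained from $S$ by repeated division into $2^n$ equal cubes. Its *radius* is half its diameter, and its center is $y(R)$.

### 2.2. Lower-Bounding Functions

The first definition is from [4].

**Definition 2:** Let $l_j$ and $u_j$ be the least and greatest distances from $z_j$ to a cell $R$. Let $q_j(d)=a_j+b_jd^2$ agree with $d^c$ at $l_j$ and $u_j$. The *quadratic lower-bounding function* is

$$F(R)=\min_{x\in R}f(x|R),\qquad f(x|R)=\sum_jw_jq_j(|x-z_j|).$$

A point attaining the minimum is denoted $x_R$. The cell is *active* if $F(R)\le f^*$.

The lower bound applies to a much wider class.

**Definition 3:** A function $F$ on convex regions is *termwise convex with group size $m$* if the following holds for each region $R$. The terms of $f$ can be split into groups of at most $m$, and the sum of each group bounded below on $R$ by a convex function $\varphi_i$, so that $F(R)\le\inf_R\sum_i\varphi_i$.

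The groups may depend on $R$. Definition 2, the bound of [5], and the sum of the convex envelopes of the terms all have group size one.

### 2.3. Algorithm

The analysis in [4] divides all active cells at once. Since we count total work, we use the usual rule of dividing a cell with the lowest bound.

**ALGORITHM** (for a given $\varepsilon>0$)

**Step 1** Begin with a list containing only $S$.

**Step 2** Select a listed cell $R$ with least $F(R)$. If some cell $R'$ generated so far has $f(x_{R'})\le F(R)+\varepsilon$, stop.

**Step 3** Replace $R$ by its $2^n$ subcells and return to Step 2.

## 3. Convergence Rate

In this section $F$ is the quadratic lower-bounding function. Its error depends on how much weight lies near the cell.

**Definition 4:** Let

$$D_r(x,z)=|x-z|+r,\qquad W(x,r)=\int D_r(x,z)^{c-2}d\mu(z),\qquad E(x,r)=r^2W(x,r).$$

A cell of radius $r$ is *low* if it contains a point $x$ with $f(x)\le f^*+32E(x,r)$.

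Comparing the integrands gives

$$(s/r)^2E(x,r)\le E(x,s)\le(s/r)^cE(x,r)\quad\text{for } s\le r,\tag{1}$$

$$E(x',r)\le(1+a)^2E(x,r)\quad\text{for }|x-x'|\le ar.\tag{2}$$

Also $r^2/(9n)\le E(x,r)\le r^c$ for $x\in S$ and $r\le\sqrt n$. By (1), the parent of a low cell is low.

The following lemma holds whether or not the cell contains sinks.

**Lemma 5:** If $x$ lies in a cell $R$ of radius $r$, then $0\le f(x)-f(x|R)\le32E(x,r)$.

**Proof:** Consider one sink, and write $D=D_r(x,z)$. As a function of $d^2$, $q$ is the linear interpolant of a concave function, so the error is nonnegative. Note that $u\le l+2r$. If $l\ge r$, then $u^2-l^2\le8rl$ and $D\le4l$, and the error is at most

$$\tfrac18(u^2-l^2)^2\cdot\tfrac14l^{c-4}\le2r^2l^{c-2}\le32r^2D^{c-2}.$$

If $l<r$, then $D\le4r$, and the error is at most $(4r)^c\le16r^2D^{c-2}$. Q.E.D.

Thus active cells are low. A cell divided by the algorithm has $F(R)\le f^*$ and $f(x_R)>F(R)+\varepsilon$. Hence

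$$f(x_R)\le f^*+32E(x_R,r),\qquad E(x_R,r)>\varepsilon/32.\tag{3}$$

The next theorem rests on the fact that the Hessian of $f$ has at most one nonpositive eigenvalue. The trace identity behind this also underlies Katz's local analysis [8] of the Weiszfeld iteration.

**Theorem 6:** Let $0<c<1$. Every instance has at most $Cr^{c-2}$ active cells of radius $r$. For $0<\varepsilon<1$, $N(\varepsilon)\le C\varepsilon^{-(1-c/2)}$.

**Proof:** Let $T(r)=r^{-c}\sum E(y(R),r)$, summed over the low cells of radius $r$. Take $A$ and $C_0$ from Lemma 11 in the Appendix. Fix a power of two $M\ge2$ with $5C_0M^{c-1}\le1/2$.

Let $R$ be a low cell with center $y$ and radius $r$. Consider the sum of $E(y(R'),r/M)$ over its low subcells $R'$ of radius $r/M$. If the hypothesis of Lemma 11 holds, this sum is at most $5C_0M^{-1}E(y,r)$. Otherwise, by (1) and (2), it is at most

$$4M^nE(y,r)\le4M^{n+2}r^c\mu(B(y,Ar)).$$

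For a given $r$ these balls have bounded overlap. Hence $T(r/M)\le T(r)/2+C$. On the first $\log_2M$ levels, $T$ is at most the number of cells. Therefore $T(r)\le C$ on every level.

Since $E(y,r)\ge r^2/(9n)$, there are at most $Cr^{c-2}$ low cells of radius $r$. By (2) and (3), at most $Cr^c/\varepsilon$ of them are divided. Summing the first bound over levels with $r\ge\sqrt\varepsilon$, and the second over the other levels, gives the result. Q.E.D.

The sharp estimate needs a measure of weight per unit length.

**Definition 7:** Let $\tau=1-c$ and $\theta=1/(1+c)$. Define

$$U(x,r)=r^\tau W(x,r),\qquad V(x,r)=r^{1+\tau}\int D_r(x,z)^{c-3}d\mu(z),$$

the *density* $\Theta=\tau U+V$, and the *size* $\Phi(x,r)=r\,\Theta(x,r)^\theta$ of the ball $B(x,r)$. For $t>0$ let $X_t=\{x:f(x)\le f^*+\tau t\}$.

Since $E=r^{1+c}U$, we have $\Phi\ge(\tau E)^\theta$.

**Theorem 8:** There is an absolute constant $c_0<1$ such that $N(\varepsilon)\le C\varepsilon^{-1/(1+c)}$ for every $n$, every $c\in(c_0,1)$, and $0<\varepsilon<1$.

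**Proof:** Let $c_0=1-\tau_0$, with $\tau_0$ from Lemma 15 in the Appendix. We show that for each $s>0$, at most $Cs^{-\theta}$ divided cells have $s<E(x_R,r)\le2s$. By (3), the theorem follows on summing over $s=2^i\varepsilon/32$, $i\ge0$.

Put $t=64s/\tau$. The cells in question have $x_R\in X_t$ and $s<r^c\le n^{c/2}$. If $E(0,\sqrt n)\le16t$, then $s\ge\kappa$ and $r\ge\kappa$, and the claim is immediate.

Otherwise apply Lemma 15 to $B(0,\sqrt n)$, then to each resulting ball with $E>16t$, and so on. The total size of the balls still to be treated is at least halved in each round. Each has size at least $(\tau t)^\theta$, so the process ends.

It leaves a cover of $X_t\cap S$ by balls $B(x,\rho)$ with $t<E(x,\rho)\le16t$. Their total size is at most $2C_1\Phi(0,\sqrt n)\le C$, so there are at most $Cs^{-\theta}$ of them.

If $x_R$ lies in such a ball, then $t/4<E(x_R,\rho)\le64t$ by (2). By (1), $\kappa\le r/\rho\le C$. Each ball therefore accounts for at most $C$ cells. Q.E.D.

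## 4. Location Examples

Both examples use the probability measure $\nu$ on $[-1,1]$ with density proportional to $(1-t^2)^{-(1+c)/2}$. Real numbers are identified with points of the first coordinate axis.

### 4.1. Sinks on a Segment

When a branch-and-bound method stops, it has covered $S$ by regions with $F(R)\ge f^*-\varepsilon$. The following theorem bounds the size of any such cover, so it holds for all branching and selection rules.

**Theorem 9:** Let $0<c<1$, $m\ge1$ and $0<\varepsilon<1$. In every dimension there is an instance with $J=\lceil1/\varepsilon\rceil$ equal weights and the following property. If $F$ is termwise convex with group size $m$, then every cover of $S$ by convex regions with $F(R)\ge f^*-\varepsilon$ has at least $\kappa\varepsilon^{-1/(1+c)}$ members. Here $\kappa$ depends only on $c$ and $m$.

**Proof:** The function $\int|a-t|^cd\nu(t)$ is constant for $a\in[-1,1]$. This is classical (see Pólya and Szegő [11]). To verify it, differentiate and substitute $t=(a+s)/(1+as)$. The derivative becomes a multiple of

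$$\int_{-1}^1\operatorname{sgn}(s)\,|s|^{c-1}(1-s^2)^{-(1+c)/2}\,ds=0.$$

Place $z_j$ at the $(j-\frac12)/J$ quantile of $\nu$. The distribution functions of $\mu$ and $\nu$ differ by at most $\varepsilon/2$, and $t\mapsto|a-t|^c$ has variation at most $2$. Integration by parts shows that $f$ is within $\varepsilon$ of a constant on $[-1,1]$. This segment contains an optimum, by projection. So $f\le f^*+2\varepsilon$ on it.

Suppose that a region $R$ contains $I=[a-\ell,a+\ell]\subset[-\frac14,\frac14]$, with $\ell\ge\varepsilon$. Call a group *outer* if none of its sinks lies in $I$. The density of $\nu$ is bounded above and below on $[-\frac12,\frac12]$, so the other groups have total weight at most $Cm\ell$. Hence there is $A=A(c,m)$ such that, if $A\ell\le\frac14$, the interval $[a+\ell,a+A\ell]$ contains weight at least $\ell$ from outer groups.

For an outer group, bound $\varphi_i(a)$ by the average of the group's sum at $a-\ell$ and $a+\ell$. For any other group, bound it by the group's sum at $a$. Every term of an outer group is concave on $I$. For a sink in $[a+\ell,a+A\ell]$, averaging lowers $|a-z_j|^c$ by at least

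$$\tfrac12c(1-c)\,\ell^2\big((A+1)\ell\big)^{c-2}.$$

Therefore, with $\kappa_1=\kappa_1(c,m)>0$,

$$F(R)\le f(a)-\kappa_1\ell^{1+c}\le f^*+2\varepsilon-\kappa_1\ell^{1+c}.$$

Take $\ell=(4\varepsilon/\kappa_1)^{1/(1+c)}$. For small $\varepsilon$ this satisfies $\varepsilon\le\ell\le1/(4A)$, and it gives $F(R)<f^*-\varepsilon$. So each region of the cover meets $[-\frac14,\frac14]$ in an interval of length at most $2\ell$, and at least $1/(4\ell)$ regions are needed. Decreasing $\kappa$ covers the remaining values of $\varepsilon$. Q.E.D.

### 4.2. Sinks on a Circle

Now fix the instance, and assume as in [4] that no sink is optimal. The number of active cells can still be unbounded, because the Hessian at the optimum may be singular. For $n\ge2$, the best exponent valid for all such instances is exactly one.

**Theorem 10:** Let $0<c<1$.

(a) If no sink is optimal, the quadratic lower-bounding function leaves $O(r^{-1})$ active cells of radius $r$.

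(b) For all integers $n,k\ge2$ there is an instance with a unique optimum, at distance one from every sink, with the following property. Every termwise convex $F$ with group size one has $F(R)<f^*$ on $\Omega(r^{-(1-1/k)})$ cells of radius $r$, as $r\to0$.

Constants in this theorem and its proof may depend on the instance.

**Proof:** (a) A low cell contains a point with $f\le f^*+32r^c$, so small low cells lie close to the optimal set. Fix a level at which $B(y(R),Ar)$ contains no sink for any low cell $R$. Apply Lemma 11 to these cells with every $M$.

(b) It suffices to treat $n=2$, since projecting an outside point onto the plane of the sinks strictly decreases $f$. Let $z_\pm(t)=(t,\pm\sqrt{1-t^2})$ and

$$P(x)=\int\tfrac12\big(|x-z_+(t)|^c+|x-z_-(t)|^c\big)\,d\nu(t).$$

Define $P_i$ by replacing $\nu$ with its $i$-point Gauss rule. These rules have positive weights and converge weakly to $\nu$ (see [14]).

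On the axis the integrand is $(1-2at+a^2)^{c/2}$. This generates the Gegenbauer polynomials with parameter $-c/2$, which are orthogonal for $\nu$ [14]. Hence $P(a,0)=1$ for $|a|\le1$. Replacing $a$ by $1/a$ gives $P(a,0)=|a|^c$ for $|a|\ge1$. For $a\ne0$, the $2i$-th derivative of the integrand in $t$ is negative on $(-1,1)$. The Hermite remainder formula for the Gauss rule then gives

$$P_i(a,0)>1\quad(a\ne0),\qquad P_i(a,0)=1+O(a^{2i})\quad(a\to0).$$

On a circle $|x|=\rho>0$, $P$ is a positive multiple of the convolution of

$$(1-\cos^2\phi)^{-c/2}\quad\text{and}\quad(1+\rho^2-2\rho\cos\phi)^{c/2}.$$

Expand both in powers of $\cos\phi$. The first has positive Fourier coefficients of even order and none of odd order. The second has negative, summable coefficients of every nonzero order. Thus

$$P(\rho\cos\phi,\rho\sin\phi)-P(\rho,0)=\sum_{j\ge1}\gamma_j(1-\cos2j\phi),\qquad\gamma_j>0.$$

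So $P>1$ off the segment $[-1,1]$.

For $i\ge2$ the rule reproduces $\int t^2d\nu=1/(2-c)$, which gives $\partial^2P_i/\partial x_2^2=c^2$ at the origin. Each $P_i$ is even in $x_2$, and its third derivatives near the origin are bounded uniformly in $i$. Hence there is an open square $Q$ about the origin in which every $P_i$, $i\ge2$, exceeds one except at the origin.

The compact set $\{P_k\le1\}\setminus Q$ misses the segment, so $P\ge1+2\sigma$ on it for some $\sigma>0$. Thus $P+\sigma P_k>1+\sigma$ outside $Q$. Now $P_M\to P$ uniformly on $|x|\le2$, and every $P_i$ exceeds one for $|x|>2$. So for large $M\ge k$ the instance

$$f=(P_M+\sigma P_k)/(1+\sigma)$$

has its unique optimum at the origin, and $f(a,0)\le f^*+Ca^{2k}$ for small $a$.

For large $M$ some node has $t^2>1/(2-c)$. Its terms have negative second derivative along the axis near the origin. Suppose that a cell $R$ has an edge on the axis with midpoint $a$ near the origin. Averaging one such term over the ends of the edge, as in Theorem 9, gives

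$$F(R)\le f^*+Ca^{2k}-\kappa r^2.$$

The right side is below $f^*$ for $\Omega(r^{1/k}/r)$ cells. Q.E.D.

## 5. Conclusion

For concave power costs the number of active cells need not stay bounded, but the worst-case work obeys a bound whose exponent is independent of the dimension. For $c$ near one, the simple sub-function $a+bd^2$ already has the best order available to termwise convex bounds. Convex envelopes, groups of bounded size, and other convex cell shapes can gain only a factor independent of $\varepsilon$.

The constants in the upper bounds do grow with $n$. The lower bound in Theorem 9 uses more sinks as $\varepsilon$ decreases, and it does not apply to bounds that treat the whole sum at once. Whether Theorem 8 holds for every $0<c<1$ is not settled here.

## I. Lemmas

**Lemma 11:** Let $0<c<1$. There are $A,C_0$, depending only on $n$ and $c$, with the following property. Let $R$ be a cell with center $y$ and radius $r$, and let $M\ge2$ be a power of two. Suppose that

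$$r^c\mu(B(y,Ar))\le M^{-2}E(y,r).$$

Then $E(x,r/M)\le5M^{-2}E(y,r)$ on $R$, and $R$ contains at most $C_0M$ low cells of radius $r/M$.

**Proof:** Put $s=r/M$ and $W=W(y,r)$, and take $A\ge3$. Call the sinks in $B(y,Ar)$ near and the others far. For $x\in R$, near sinks contribute at most $s^2W$ to $E(x,s)$, and far sinks at most $4s^2W$. This proves the first claim.

Let $W_1=\int_{\rm far}|y-z|^{c-2}d\mu$. The hypothesis gives $W/2\le W_1\le4W$. The Hessian $H$ of the far terms satisfies

$$H(y)=c\big(W_1I-(2-c)K\big),\qquad K=\int_{\rm far}|y-z|^{c-4}(y-z)(y-z)^Td\mu.$$

The matrix $K$ is positive semidefinite with trace $W_1$. Let $e$ be a unit eigenvector for its largest eigenvalue. The other eigenvalues are at most $W_1/2$, so $H(y)\ge c^2W_1/2$ on $e^\perp$.

Also $\|H(y)\|\le W_1$, and $\|H(x)-H(y)\|\le CW_1/A$ on $R$. So for $A$ large and $\kappa$ small,

$$v^TH(x)v\ge\kappa W|v|^2\quad\text{whenever } x\in R,\ |v\cdot e|\le\kappa|v|.$$

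Each low subcell contains a point with $f\le f^*+160s^2W$. Let $x,x'$ be two such points with $|(x-x')\cdot e|\le s$. Moving from either to their midpoint raises the near terms by at most $r^c\mu(B(y,Ar))\le s^2W$. If $|x-x'|\ge s/\kappa$, it follows that

$$f^*\le f\big(\tfrac{x+x'}2\big)\le f^*+161s^2W-\kappa W|x-x'|^2/8.$$

So in all cases $|x-x'|\le Cs$. Thus a slab of thickness $s$ normal to $e$ accounts for at most $C$ low subcells, and $2M$ slabs cover $R$. Q.E.D.

In the rest of the Appendix $\tau\le1/8$, and **$C$ is an absolute constant**. The statements are invariant under rescaling space and weight, so $\mu$ may be any positive measure with finite support.

A point $x$ is *$r$-optimal* if $f(x)\le f^*+\tau E(x,r)$. It is then $s$-optimal for all $s\ge r$. The quantities $W,U,V,\Theta$ change by bounded factors when $r$ changes by a bounded factor or $x$ moves by $Cr$. We write $|a\wedge b|$ for the area of the parallelogram spanned by $a$ and $b$.

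**Lemma 12:** Let $x_1,x_2,x_3$ be $r$-optimal, with mutual distances at most $2r$. Put $D=D_r(x_1,z)$ and $W=W(x_1,r)$. Then

(a) $\int|(x_3-x_1)\wedge(z-x_1)|^2D^{c-4}d\mu\le C\tau r^2W$;

(b) $|(x_2-x_1)\wedge(x_3-x_1)|\le C\sqrt\tau\,r^2$.

**Proof:** Scale so that $r=1$.

(a) Assume $\ell=|x_3-x_1|>0$. Let $p$ be the distance from $z$ to the line $x_1x_3$, and let

$$\Delta_c(z)=\tfrac12|x_1-z|^c+\tfrac12|x_3-z|^c-\big|\tfrac{x_1+x_3}2-z\big|^c.$$

Along the line, the distance $d$ to $z$ satisfies $(d^c)''\ge cp^2d^{c-4}-\tau d^{c-2}$. If $D\ge6$, then $D/2\le d\le2D$ on the segment, so

$$\Delta_c(z)\ge\ell^2p^2D^{c-4}/C-C\tau D^{c-2}.$$

This also holds if $D<6$. In that case $\Delta_1\ge\ell^2p^2/C$, and $|d^c-d|\le C\tau$ for $0\le d\le7$. Near-optimality gives $\int\Delta_c\,d\mu\le C\tau W$, and (a) follows.

(b) Put $a=x_2-x_1$, $b=x_3-x_1$ and $w=z-x_1$. The triangle inequalities for sines and for areas give

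$$|a\wedge b|\,|w|\le|a|\,|b\wedge w|+|b|\,|a\wedge w|,$$

$$|a\wedge b|\le|a\wedge w|+|b\wedge w|+|(a-w)\wedge(b-w)|.$$

Add these, square, and integrate against $D^{c-4}d\mu$. Applying (a) to the three pairs of points gives $|a\wedge b|^2W\le C\tau W$. Q.E.D.

**Lemma 13:** Let $G_r(x)=\int(x-z)(|x-z|^2+r^2)^{c/2-1}d\mu$. If $x$ is $r$-optimal, then

$$|G_r(x)|\le Cr^c\big(\sqrt\tau\,U(x,r)+V(x,r)\big).$$

**Proof:** Scale so that $r=1$, and move $x$ by a vector $v$ of length $\sqrt\tau$. By concavity of $s^{c/2}$, the function $\int(|x-z|^2+1)^{c/2}d\mu$ increases by at most $cG_1(x)\cdot v+C\tau U$.

For each sink, the remainder $\psi(d)=d^c-(d^2+1)^{c/2}$ changes by at most $C|v|^cD_1(x,z)^{c-3}$. For $d\le2$ this follows from Hölder continuity, and for $d>2$ from $|\psi'(d)|\le Cd^{c-3}$. Since $|v|^c\le2\sqrt\tau$,

$$-\tau U\le f(x+v)-f(x)\le cG_1(x)\cdot v+C\tau U+C\sqrt\tau\,V.$$

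Take $v$ opposite to $G_1(x)$. Q.E.D.

We also need the traveling salesman theorem of Jones [6] and Okikiolu [10]. The form with absolute constants is due to Schul [13, Theorems 1.1 and 1.5], with the proof completed by Badger and McCurdy [1, Theorems 1.1 and 1.3].

A *curve* is a compact connected set of finite length. Let $\beta_Z(x,r)$ be the least $\beta$ such that $Z\cap B(x,r)$ lies within $\beta r$ of some line. *Dyadic* numbers are integer powers of two.

**Theorem 14 (cited):** Let $Y\subset\mathbb R^n$ be finite. For dyadic $r$, let $Y_r$ be nested maximal $r$-separated subsets of $Y$. Put

$$\Sigma(Z)=\sum_r\sum_{p\in Y_r}r\,\beta_Z(p,256r)^2.$$

Then $Y$ lies in a curve of length at most $C(\operatorname{diam}Y+\Sigma(Y))$. Every curve $\Gamma\supset Y$ has $\Sigma(\Gamma)\le C\operatorname{length}(\Gamma)$.

The last lemma uses the device of stopping at high or low density, which comes from David and Semmes [2] and Léger [9]. The main point is that the nearly optimal points at which we stop lie on a curve of bounded length.

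**Lemma 15:** There are absolute constants $\tau_0>0$ and $C_1$ such that the following holds for $\tau\le\tau_0$. If $E(x_0,r_0)>16t$, then $X_t\cap B(x_0,r_0)$ can be covered by finitely many balls $B(x,r)$ with $E(x,r)>t$, of total size at most $C_1\Phi(x_0,r_0)$. Those with $E(x,r)>16t$ have total size at most $\Phi(x_0,r_0)/2$.

**Proof:** Scale so that $r_0=1$ and $\Theta(x_0,1)=1$. Then $\mu(B(x_0,4))\le C$. We may assume that $X=X_t\cap B(x_0,1)$ is nonempty. We will choose a large $\Lambda$, and then $\tau_0$ small in terms of $\Lambda$. The constants $C$ depend on neither.

*1) Stopping.* For $x\in X$, let $\rho(x)$ be the largest dyadic $r\le1$ for which one of the following holds:

$$\text{(i) }\mu(B(x,r))\ge\Lambda r;\qquad\text{(ii) }\Theta(x,r)\le1/\Lambda;\qquad\text{(iii) }E(x,r)\le4t.$$

For large $\Lambda$ none holds at $r=1$, and (iii) holds for small $r$. By (1), $E(x,\rho(x))>t$. So $x$ is $\rho(x)$-optimal, and $\rho$ has a positive lower bound on $X$.

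For all real $s\in[\rho(x),1]$,

$$\mu(B(x,2s))\le C\Lambda s,\qquad\frac1{C\Lambda}\le\Theta(x,s)\le C\Lambda.\tag{4}$$

The first two inequalities hold because (i) and (ii) fail at dyadic radii above $\rho(x)$. For the third, a shell $2^js\le D_s<2^{j+1}s$ with $2^js\le1$ contributes at most $C\Lambda(\tau2^{-j\tau}+2^{-j})$ to $\Theta(x,s)$. The remaining sinks contribute at most $C\Theta(x,1)\le C$.

Selecting greedily in order of decreasing $\rho$ gives a finite set $Y\subset X$ such that the balls $B(x,\rho(x))$, $x\in Y$, are disjoint and the balls $B(x,2\rho(x))$ cover $X$. We claim that

$$\sum_{x\in Y}\rho(x)\le C.\tag{5}$$

Suppose (5) holds. By (4), the covering balls have total size at most $C\Lambda^\theta$. Those stopped by (iii) have $E(x,2\rho(x))\le16t$. Those stopped by (ii) have total size at most $C\Lambda^{-\theta}$. Those stopped by (i) have $\sum\rho(x)\le C/\Lambda$ by disjointness, and so total size at most $C\Lambda^{\theta-1}$. Since $1/2\le\theta\le8/15$, a large absolute $\Lambda$ gives the lemma. It remains to prove (5).

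*2) Flatness of $Y$.* Let $x\in Y$, and suppose $Y\cap B(x,r)$ has more than one point. By disjointness each of its points has $\rho<2r$, and so is $2r$-optimal. Take a pair realizing its diameter $\ell$. The distance $h$ of any other of its points from their line satisfies $h^2\le h\ell\le C\sqrt\tau r^2$, by Lemma 12(b). Hence

$$\beta_Y(x,r)\le C\tau^{1/4}\quad\text{for all }x\in Y,\ r>0.\tag{6}$$

For small $\tau$, it follows that $Y\cap B(x,r)$ is covered by $64$ balls of radius $r/16$ centered in $Y$. Iterating, we find that a ball of radius $2^jr$ contains at most $C4^j$ points of $Y_r$.

*3) A norm.* From now on $r,s,u$ are dyadic and at most one, except in derivatives. For a nonnegative function $g(x,r)$ with $x\in Y$, let

$$\|g\|^2=\sum_r\sum_{p\in Y_r}r\max_{x\in Y\cap B(p,r)}g(x,r)^2.$$

Put $\omega(a)=\min(a,1/a)^{3/4}$ and

$$\hat g(x,r)=\max_{x'\in Y\cap B(x,r)}\sum_s\omega(s/r)\,g(x',s).$$

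Consider the terms with $s=2^{\pm j}r$, for a fixed $j\ge0$ and sign. For each $p\in Y_r$, charge the maximum to a point of $Y_s$ within $s$ of the maximizing $x'$. A point of $Y_s$ is charged at most $C$ times if $s\le r$, and at most $C4^j$ times if $s>r$. In either case these terms have norm at most $C2^{-3j/4}2^{j/2}\|g\|$. Summing over $j$,

$$\|\hat g\|\le C\|g\|.\tag{7}$$

By Theorem 14 and the counting bound of part 2, $Y$ lies in a curve $\Gamma$ of length

$$L\le C(1+\|\beta_Y\|^2).\tag{8}$$

Here the scales with $256r>1$ contribute at most $C$, because $\operatorname{diam}Y\le2$. By attaching a segment we may assume $\operatorname{diam}\Gamma\ge2$. The curve leaves each ball $B(x,\rho(x))$, so $\sum_Y\rho(x)\le L$. It suffices to bound $L$.

Define three functions:

- $b(x,s)=\beta_\Gamma(x,4s)$.
- $\chi(x,s)=1$ if $s=\rho(x)$ or $s=1$, and $\chi(x,s)=0$ otherwise.
- $\alpha(x,s)=s^{-2}\int_{B(x,2s)}\operatorname{dist}(z,Y)\,d\mu$ if $s\ge\rho(x)$, and $\alpha(x,s)=0$ otherwise.

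Theorem 14 gives $\|b\|^2\le CL$, and $\sum\rho\le L$ gives $\|\chi\|^2\le CL$. By (4), $\alpha\le C\Lambda$, so

$$\|\alpha\|^2\le C\Lambda\int_{B(x_0,4)}\ \sum_{s\ge\operatorname{dist}(z,Y)/3}\frac{\operatorname{dist}(z,Y)}s\,d\mu\le C\Lambda.$$

Thus $g=b+\chi+\alpha$ satisfies $\|g\|^2\le C(L+\Lambda)$.

*4) $U$ is large at small radii.* Differentiation gives

$$-s\,\partial_sU(x,s)=(1+\tau)V-\tau U.\tag{9}$$

Let $x\in Y$ and $\rho(x)\le s\le1$. The right side is at least $\Theta-2\tau U$. By (4), for small $\tau$ it is at least $1/(C\Lambda)$ whenever $U\le\Lambda^2$. So as $s$ decreases, $U$ rises to $\Lambda^2$ and cannot fall below it again. Hence there is $r_*>0$, depending only on $\Lambda$, with

$$U(x,r)\ge\Lambda^2\quad\text{for }\rho(x)\le r\le r_*.\tag{10}$$

*5) Large radii and gaps.* By (6) and $|Y_r|\le Cr^{-2}$, the pairs $(x,r)$ with $r>r_*$ contribute at most $C\sqrt\tau/r_*$ to $\|\beta_Y\|^2$.

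Call $(x,r)$ a *gap* if no $y\in Y$ has $r/2<|y-x|\le r$. In that case $\Gamma$ has length at least $r/4$ in the annulus $5r/8\le|y-x|\le7r/8$, where $r/8\le\operatorname{dist}(y,Y)\le r$. A point of $\Gamma$ lies in such annuli for at most four values of $r$, and for at most $C$ points of $Y_r$ at each. By (6), gaps contribute at most $C\sqrt\tau L$ to $\|\beta_Y\|^2$.

*6) The remaining pairs.* Let $r\le r_*$, and suppose $(x,r)$ is not a gap. We show that

$$\beta_Y(x,r)\le C\Lambda^{-1}\hat g(x,r).\tag{11}$$

Let $x_1,x_3$ realize the diameter of $Y\cap B(x,r)$, which exceeds $r/2$. Let $x_2$ be a point of this set farthest from their line, at distance $h$. Then $\beta_Y(x,r)\le h/r$, and we may assume $h>0$. The foot $p$ of the perpendicular from $x_2$ lies between $x_1$ and $x_3$. Put $e=(x_2-p)/h$ and $\rho_i=\rho(x_i)$.

Since $\rho_i<2r$ is dyadic, $\rho_i\le r$, and likewise $\rho(x)\le r$. So Lemma 12 and (10) apply, and $h\le C\sqrt\tau r$.

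At a point $y$ between $p$ and $x_2$, the derivative of $e\cdot G_r$ in the direction $e$ is

$$\int\Big[(|y-z|^2+r^2)^{c/2-1}-(2-c)\big(e\cdot(y-z)\big)^2(|y-z|^2+r^2)^{c/2-2}\Big]d\mu.$$

Now $|e\cdot(y-z)|$ is at most $h$ plus the distance from $z$ to the line $x_1x_3$. By Lemma 12(a), the subtracted part is at most $C\tau W(x,r)$. For small $\tau$, therefore,

$$hW(x,r)\le C\,e\cdot\big(G_r(x_2)-G_r(p)\big).$$

Along the segment $x_1x_3$, the factor $e\cdot(y-z)$ is constant in $y$. So $e\cdot G_r(p)$ differs from a convex combination of $e\cdot G_r(x_1)$ and $e\cdot G_r(x_3)$ by at most

$$Cr^2\int|e\cdot(x_1-z)|\,D_r(x_1,z)^{c-4}d\mu.$$

Write $D=D_{\rho_i}(x_i,z)$. The scalar kernels of $G_r(x_i)$ and $G_{\rho_i}(x_i)$ differ by at most $C\min(D^{c-2},r^2D^{c-4})$. This minimum also bounds $r^2D_r(x_i,z)^{c-4}$. Since $rW=r^cU$, we obtain

$$\frac hr\,U(x,r)\le Cr^{-c}\sum_{i=1}^3\big(|G_{\rho_i}(x_i)|+I_i\big),\tag{12}$$

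where

$$I_i=\int|e\cdot(x_i-z)|\min(D^{c-2},r^2D^{c-4})\,d\mu.$$

By (4) and (9), $U(x_i,\rho_i)\le U(x_i,r)+C\Lambda\log(r/\rho_i)$. Since $c\ge7/8$, Lemma 13 gives

$$r^{-c}|G_{\rho_i}(x_i)|\le C\omega(\rho_i/r)\big(\sqrt\tau\,U(x,r)+\Lambda\big).\tag{13}$$

To estimate $I_i$, let $\lambda_u$ be a best line for $\Gamma\cap B(x_i,4u)$. A chord of this set with length at least $u/2$ makes an angle with $\lambda_u$ whose sine is at most $16b(x_i,u)$. The curve has a point at distance $u$ from $x_i$, which gives such a chord for both $\lambda_u$ and $\lambda_{2u}$. Also $x_1x_3$ is such a chord for $\lambda_r$, and it is orthogonal to $e$. Adding the sines gives

$$|e\cdot(x_i-y)|\le Cs\sum_{u\text{ between }s\text{ and }r}b(x_i,u)\quad\text{for }y\in\Gamma\cap B(x_i,4s),$$

where the sum includes both ends.

Consider the shell $s\le D<2s$, with $\rho_i\le s\le1$. It has weight at most $C\Lambda s$. For $z$ in the shell, a nearest point $y\in Y$ lies in $B(x_i,4s)$, and

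$$|e\cdot(x_i-z)|\le\operatorname{dist}(z,Y)+|e\cdot(x_i-y)|.$$

Since $(s/r)^c\min(1,r^2/s^2)\le\omega(s/r)$, the shell contributes to $r^{-c}I_i$ at most

$$\omega(s/r)\Big(\alpha(x_i,s)+C\Lambda\sum_{u\text{ between }s\text{ and }r}b(x_i,u)\Big).$$

The sinks with $D\ge2$ contribute at most $Cr^{2-c}V(x_i,1)\le C\omega(1/r)$. On summing over $s$, the coefficient of $b(x_i,u)$ is a geometric sum bounded by $C\Lambda\omega(u/r)$. Hence

$$r^{-c}I_i\le C\Lambda\hat g(x,r).\tag{14}$$

By the definition of $\chi$, also $\omega(\rho_i/r)\le\hat g(x,r)$. Substitute (13) and (14) in (12), and divide by $U(x,r)\ge\Lambda^2$. For $\sqrt\tau\le1/\Lambda$ this gives (11).

*7) The length.* Combining (7), (8), (11) and part 5,

$$L\le C+C\sqrt\tau/r_*+C\sqrt\tau\,L+C\Lambda^{-2}(L+\Lambda).$$

Choose $\Lambda$ large enough for part 1 and for $C\Lambda^{-2}\le1/4$. Then choose $\tau_0$ small enough for the earlier parts and for $C\sqrt{\tau_0}\le1/4$ and $\sqrt{\tau_0}\le r_*$. Since $L$ is finite, $L\le C$, with $C$ independent of $\Lambda$. This proves (5). Q.E.D.
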